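\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{On Learning Parallel Pancakes with Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the mixing weights govern the cost of testing and learning
Gaussian mixtures on $\R^d$ with a common unknown covariance. For $k$ parallel
pancakes, Diakonikolas, Kane, Karmalkar, Lee and Pittas proved a Statistical
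Query (SQ) lower bound of $d^{\Omega(\log k)}$ for uniform weights, and gave a
tester with exponent $O(k'+\log k)$ when all but $k'$ weights are equal. We show
that for \emph{every} weight vector $w_1\ge\dots\ge w_k$ the SQ complexity of
testing is $d^{\Theta(\cI(w))}$, where
\[
\cI(w)=\min_{j}\,(T_j/w_j)^2\ln(e/T_j),\qquad T_j=w_j+\dots+w_k .
\]
Our algorithm also recovers the hidden direction, and its cost has no further
dependence on $k$ or on the smallest weight. The same exponent of $d$ suffices to
learn any common-covariance mixture with weights $w$, with no collinearity or
separation assumption. When all but $k'$ weights are equal, we find the SQ
exponent up to a factor $1+o(1)$. It is given by the semicircle law.
\end{abstract}

\section{Introduction}

Gaussian mixtures are the standard model for data drawn from several unlabeled
populations, and the cost of learning them in high dimension has a long history
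(see Appendix~\ref{app:related}). This paper concerns $k$-component mixtures
($k$-GMMs) of the form $\sum_i w_i\cN(\mu_i,\Sigma)$ on $\R^d$, where the shared
covariance $\Sigma$ is unknown.

The known hard instances are \emph{parallel pancakes}. Their means lie on a hidden
line, and they are standard Gaussian orthogonally to it. Diakonikolas, Kane and
Stewart~\cite{DKS17} showed that Statistical Query (SQ) algorithms need complexity
$d^{\Omega(k)}$ on such instances. Their weights are those of Gauss--Hermite
quadrature, and some are exponentially small. Buhai and Steurer~\cite{BS23} showed
that small weights are needed for this hardness, by giving algorithms whose
exponent is $O(\log(1/w_{\min}))$. Anderson, Bafna, Buhai, Kothari and
Steurer~\cite{ABBKS24} then clustered all well-separated common-covariance mixtures
with $d^{O(\log(1/w_{\min}))}f(1/w_{\min})$ samples, for a triply exponential $f$.

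The closest work to ours is by Diakonikolas, Kane, Karmalkar, Lee and
Pittas~\cite{DKKLP25}. They proved that telling uniformly weighted pancakes from
$\cN(0,I)$ has SQ complexity $d^{\Omega(\log k)}$. They also showed that
$w_{\min}$ is not always the right parameter: if all but $k'$ weights are equal,
then $(kd/\delta)^{O(k'+\log k)}+O(\log k/w_{\min})$ samples suffice, where
$1-\delta$ is the variance of a pancake. They asked whether the hidden direction
can be learned too, and for the complexity as a function of the weights, including
for non-collinear means. This is our first question.
\begin{center}
\emph{Given an arbitrary weight vector $w$, what is the right exponent of $d$?}
\end{center}
We answer it up to absolute constants, with a closed formula. Our second question
is about those constants, for the family studied in~\cite{DKKLP25}.
\begin{center}
\emph{When all but $k'$ weights are equal, what is the leading term of the exponent?}
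\end{center}
We answer it for all $k'$ at once, as $k\to\infty$.

\subsection{Our Results}

A \emph{weight vector} is a sequence $w_1\ge\dots\ge w_k>0$ with sum $1$. The
following problem is from~\cite{DKKLP25}.

\begin{problem}[Parallel Pancakes Testing]\label{prob}
Fix $\delta\in(0,1)$. Given access to a distribution $D$ on $\R^d$, decide between:
\begin{itemize}
\item (Null) $D=\cN(0,I)$.
\item (Alternative) $D=\sum_{i=1}^k w_i\,\cN(\mu_iv,\,I-\delta vv^\top)$ for some
unit vector $v$ and some $\mu_1,\dots,\mu_k\in\R$.
\end{itemize}
\end{problem}

An SQ algorithm~\cite{Kea98} sees no samples. It submits functions
$f:\R^d\to[-1,1]$, and a query of \emph{accuracy} $\tau$ may be answered by any
number within $\tau$ of $\E_D f$. Our lower bounds apply to algorithms that succeed
with probability $2/3$.

\begin{definition}[Index of a Weight Vector]
With $T_j=w_j+\dots+w_k$, let
\[
\cI(w)=\min_{1\le j\le k}\Big(\frac{T_j}{w_j}\Big)^2\ln\frac{e}{T_j}\;.
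\]
\end{definition}

\begin{theorem}[SQ Lower Bound for Arbitrary Weights]\label{thm:lower}
There is an absolute constant $C$ such that the following holds. Let $w$ be any
weight vector with $\cI(w)\ge C$, let $\delta\in(0,1)$, and let $d\ge\cI(w)^2$.
Every SQ algorithm for Problem~\ref{prob} with weights $w$ makes
$2^{\Omega(d^{1/4})}$ queries, or a query of accuracy $(\delta/d)^{\Omega(\cI(w))}$.
\end{theorem}

\begin{theorem}[Testing and Learning the Direction]\label{thm:upper}
There is an algorithm that, given $\delta$, $\eps\in(0,1)$ and any $s\ge\cI(w)$,
draws $n=(2d/\delta)^{O(s)}/\eps^2$ samples, runs in time $\poly(n)$, and with
probability $0.99$ does the following. It solves Problem~\ref{prob}, and under the
alternative it outputs $\hat v$ with $\min\{\|\hat v-v\|,\|\hat v+v\|\}\le\eps$. The
test can also be run with $(2d/\delta)^{O(s)}$ queries of accuracy $(\delta/2d)^{O(s)}$.
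\end{theorem}

\paragraph{Remarks} The two bounds match in both $d$ and $\delta$, and they contain
both main theorems of~\cite{DKKLP25}. Uniform weights have $\cI(w)=\ln(ek)$. If all
but $k'$ weights are equal, then $\cI(w)\le4(1+k'+\ln k)$ (Lemma~\ref{lem:compare}).
So Theorem~\ref{thm:upper} removes the factor $k^{O(k'+\log k)}$ and the term
$\log k/w_{\min}$ from their bound.

Taking $j=k$ shows that $1\le\cI(w)\le\ln(e/w_{\min})$, and the index can be far
smaller than this upper bound. For example, fix $\alpha\in[0,1)$ and let
$w_j\propto\exp(-j/k^\alpha)$. Then $T_j/w_j=\Theta(\min\{k-j+1,k^\alpha\})$, which gives
$\cI(w)=\Theta(\min\{k^{2\alpha},k^{1-\alpha}\})$, while
$\ln(1/w_{\min})=\Theta(k^{1-\alpha})$.

\medskip
For the second question, define
\[
G(y)=\tfrac2\pi\big(\arccos\sqrt y-\sqrt{y(1-y)}\big)\quad(0\le y\le1),
\qquad G(y)=0\quad(y>1).
\]
This is the mass of $\{x:x^2>y\}$ under the semicircle law on $[-1,1]$. Let
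$M(k,k')$ be the unique $M\ge\ln k$ with
\begin{equation}\label{eq:M}
\frac M2\,G\Big(\frac{\ln k}{M}\Big)=k' .
\end{equation}
Thus $M(k,0)=\ln k$, and $M(k,k')\sim2k'$ when $k'/\ln k\to\infty$.

\begin{theorem}[Sharp Exponent for Mostly Equal Weights]\label{thm:sharp}
Let $\eta,\delta\in(0,1)$, $k\ge k_0(\eta)$, $0\le k'<k$ and $d\ge d_0(\eta,k,\delta)$.
Put $M=M(k,k')$. Consider Problem~\ref{prob} where $k-k'$ of the weights are equal
and the weights are otherwise unrestricted.
\begin{itemize}
\item[(i)] Every SQ algorithm makes $2^{d^{\Omega(\eta)}}$ queries, or a query of
accuracy $d^{-(1-\eta)M/4}$.
\item[(ii)] Some SQ algorithm solves the problem with $O(Md)$ explicit queries of
accuracy $d^{-(1+\eta)M/4}$.
\end{itemize}
\end{theorem}

Finally, the index also controls mixtures whose means are not collinear.

\begin{theorem}[Learning with a Common Covariance]\label{thm:learn}
Let $D=\sum_{i=1}^kw_i\cN(\mu_i,\Sigma)$, with arbitrary $\mu_i\in\R^d$ and arbitrary
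$\Sigma\succ0$. There is an algorithm that, given $k$, $\eps\in(0,1/2)$,
$0<w_0\le w_k$ and $s\ge\cI(w)$, draws $n=(d/(\eps w_0))^{O(s)}$ samples, performs
$\poly(n)\,(\eps w_0)^{-O(k^2)}$ arithmetic operations, and with probability $0.9$
outputs a $k$-GMM within total variation distance $\eps$ of $D$.
\end{theorem}

\paragraph{Remarks} As $\delta\to1$, the alternative in Problem~\ref{prob} has
distance tending to $1$ from $\cN(0,I)$. So an SQ learner yields an SQ tester, and
the exponent of $d$ in Theorem~\ref{thm:learn} matches the SQ lower bound for every
$w$. The algorithm of~\cite{ABBKS24} has time exponent $O(\log^2(1/w_{\min}))$ and
needs separation. Unlike ours, it also tolerates outliers.

\subsection{Overview of Techniques}

As in~\cite{DKS17,DKKLP25}, the core question is how many moments of $\cN(0,1)$ a
distribution with atoms of masses $w_1,\dots,w_k$ can match. We show that the answer
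is $\Theta(\cI(w))$.

Here is the reason for the formula. Suppose that $m$ moments match, and let $a$ be
the outermost of the $j$ heaviest atoms. Only light atoms lie beyond $a$, so the
Gaussian tail beyond $a$ must be $O(T_j)$. The Gaussian density at $a$ is then
$O(T_j\sqrt{\ln(e/T_j)})$. On the other hand, an atom at $a$ can weigh only
$O(1/\sqrt m)$ times this density. Since it weighs at least $w_j$, we get
$m=O(\cI(w))$. Classical bounds from the moment problem make this rigorous.

This is the only obstruction. We cut the line into cells of Gaussian masses $w_j$,
with the heaviest in the middle, and put one atom in each. The resulting
distribution function differs from the Gaussian one by at most $O(\cI(w)^{-1/2})$
\emph{times the Gaussian density}, everywhere including the tails. With Freud's
$L^1$ Markov inequality and a fixed point theorem, this lets us correct
$\Omega(\cI(w))$ moments by small moves of the atoms. The scheme of a partition, a
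sampling inequality and a topological argument goes back to Bondarenko, Radchenko
and Viazovska~\cite{BRV13}. It was used for prescribed weights on compact manifolds
in~\cite{EEGGP21}. The new ingredient is the pointwise comparison with the density,
which handles weights of all scales at once.

The tester needs no moment tensors. Some coordinate has correlation $1/\sqrt d$ with
$v$, and its marginal is already a visibly non-Gaussian univariate mixture. We
recover $v$ from that coordinate by Stein's identity, whose use for finding
non-Gaussian directions is due to Blanchard et al.~\cite{BKSSM06}. For
Theorem~\ref{thm:learn}, the same identity reduces the dimension to $k$.

For Theorem~\ref{thm:sharp} we compare with $n$-point Gauss--Hermite quadrature, in
the spirit of Bernstein's method for equal weights (see~\cite{Gau75}). Matching
about $2n$ moments forces mass $e^{-x^2/2+o(n)}$ into the gap between consecutive
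nodes near $x$. Equal atoms can only produce masses within a factor $k$ of each
other, so every remaining gap uses up an unrestricted atom. Counting gaps with the
semicircle law gives~\eqref{eq:M}. A second fixed point argument shows that this
count is attained.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Write $\gamma=\cN(0,1)$, with density $\phi$, distribution function $\Phi$ and tail
$\bar\Phi=1-\Phi$. For functions, $\|f\|_p$ is the $L^p(\gamma)$ norm. The real
polynomials of degree at most $n$ form $\cP_n$. A distribution $A$ on $\R$ has
distribution function $F_A$. It \emph{matches $m$ moments} if $\E_Ap=\E_\gamma p$ for
all $p\in\cP_m$. A \emph{$w$-distribution} puts masses $w_1,\dots,w_k$ on $k$ points,
which may coincide. We write $A_\delta$ for the law of $\sqrt\delta X+\sqrt{1-\delta}Z$,
with $X\sim A$ and $Z\sim\gamma$ independent. For vectors and matrices, $\|\cdot\|$ is
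the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Hermite Analysis}
Let $h_0,h_1,\dots$ be the orthonormal polynomials of $\gamma$. We use these standard
properties~\cite{Sze75,OD14}:
\begin{gather}
h_r'=\sqrt r\,h_{r-1},\qquad xh_r=\sqrt{r+1}\,h_{r+1}+\sqrt r\,h_{r-1},\qquad
h_{2i}(0)^2=\tbinom{2i}{i}4^{-i}\ge\sqrt{i+1}-\sqrt i,\label{eq:herm}\\
\E_{A_\delta}h_r=\delta^{r/2}\,\E_Ah_r .\label{eq:ou}
\end{gather}
We also have
\begin{equation}\label{eq:cramer}
|h_r(x)|\le e^{x^2/4}\qquad\text{and}\qquad|h_r(x)|\le e^{\sqrt r|x|}.
\end{equation}
The first bound is Cram\'er's inequality with the constant of~\cite{Ind61}. Together
with~\eqref{eq:herm}, it bounds the coefficient of $x^i$ in $h_r$ by $r^{i/2}/i!$,
which gives the second. Hypercontractivity~\cite{OD14} gives
$\|q\|_4^2\le3^n\|q\|_2^2$ and $\|q\|_2\le3^n\|q\|_1$ for $q\in\cP_n$.

The next inequality is due to Freud~\cite{Fre77}, apart from the constant. All
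lemmas of this section are proved in Appendix~\ref{app:prelim}.

\begin{lemma}[Markov Inequality]\label{lem:markov}
If $m\ge1$ and $q\in\cP_m$, then $\|q'\|_1\le5\sqrt m\,\|q\|_1$.
\end{lemma}

\begin{fact}[Semicircle Law; see, e.g., \cite{KM16}]\label{fact:semi}
The zeros $z_1<\dots<z_n$ of $h_n$ are symmetric about $0$ and lie in
$[-2\sqrt n,2\sqrt n]$. Uniformly in $y\ge0$, we have $\#\{i:z_i^2>4ny\}=nG(y)+o(n)$.
\end{fact}

\subsection{Probability Facts}
Let $U(t)=t\sqrt{\ln(e/t)}$. This function increases on $(0,1]$, and $U(ct)\ge cU(t)$
for $0<c\le1$. The definition of the index reads
\begin{equation}\label{eq:index}
\sqrt{\cI(w)}=\min_j U(T_j)/w_j .
\end{equation}

\begin{lemma}\label{lem:mills}
For $x\ge0$, we have $\bar\Phi(x)\ge\phi(x)/(1+x)$ and
$\phi(x)/2\le U(\bar\Phi(x))\le3\phi(x)$.
\end{lemma}

\begin{fact}[Stein's Equation; {\cite[Lemma 2.3]{CGS11}}]\label{fact:stein}
For each $t\in\R$ there is an explicit Lipschitz function $f_t$ with
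$f_t'(x)-xf_t(x)=\mathbf 1(x\le t)-\Phi(t)$ for $x\ne t$. Each of $|f_t(x)|$,
$|f_t'(x)|$ and $|xf_t(x)|$ is at most $1$.
\end{fact}

\begin{fact}[Hypothesis Selection \cite{DK14}]\label{fact:select}
Suppose we have $L$ distributions that we can sample and whose densities we can
evaluate, and one is within total variation distance $\eps$ of $D$. With
$O(\eps^{-2}\log L)$ samples from $D$ and $\poly(L/\eps)$ operations, we can find one
within distance $O(\eps)$, with probability $0.99$.
\end{fact}

\subsection{The Moment Problem}
\begin{fact}[Gaussian Quadrature \cite{Akh65}]\label{fact:gauss}
Let $\Lambda$ be a linear functional on $\cP_{2n-1}$ with $\Lambda(1)=1$ and
$\Lambda(q^2)>0$ for all nonzero $q\in\cP_{n-1}$. Then $\Lambda$ is the expectation
under a unique distribution on $n$ points. These nodes are the eigenvalues of the
form $\Lambda(xq^2)$ relative to $\Lambda(q^2)$ on $\cP_{n-1}$. Nodes and masses depend
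continuously on $\Lambda$. For $\Lambda=\E_\gamma$ the nodes are the zeros of $h_n$.
\end{fact}

The \emph{Christoffel function} is
$\lambda_n(a)=\min\{\|q\|_2^2:q\in\cP_n,\ q(a)=1\}=1/\sum_{r\le n}h_r(a)^2$.

\begin{fact}[Chebyshev--Markov--Stieltjes \cite{Akh65,LB00}]\label{fact:cms}
If $A$ matches $2n$ moments, then $A(\{a\})\le\lambda_n(a)$ and
$|F_A(a)-\Phi(a)|\le\lambda_n(a)$ for all $a\in\R$.
\end{fact}

The following estimates are of a classical type.

\begin{lemma}\label{lem:chris}
(a) If $N\ge1$ and $a^2\le N$, then $\lambda_{2N}(a)\le6\phi(a)/\sqrt N$.
(b) If $h_n(z)=0$, then $\lambda_n(z)=O(n^{3/2})\,e^{-z^2/2}$.
\end{lemma}

The next lemma lets us apply Fact~\ref{fact:cms} when moments match only approximately.

\begin{lemma}\label{lem:fix}
Let $\beta\in(0,1)$, and suppose $|\E_Ah_r|\le\beta\,6^{-n}$ for $1\le r\le2n$. Then
$(1-\beta)A+\beta E$ matches $2n$ moments for some distribution $E$.
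\end{lemma}

\subsection{Non-Gaussian Component Analysis}
Let $P_{B,v}$ be the law of $Yv+Z$, with $Y\sim B$ and $Z\sim\cN(0,I-vv^\top)$
independent. The alternatives in Problem~\ref{prob} are exactly the laws
$P_{A_\delta,v}$ with $A$ a $w$-distribution. We use the following explicit form of
the SQ lower bound of~\cite{DKS17,DKRS23}.

\begin{lemma}\label{lem:sq}
Let $A$ have finite support, let $\delta\in(0,1)$, and let $m,t\ge1$ be integers with
$b:=\lfloor(d-1)/(2t)\rfloor\ge80$. Every SQ algorithm that distinguishes $\cN(0,I)$
from $P_{A_\delta,v}$, with $v$ unknown, makes at least $4^t/3$ queries, or a query of
accuracy below
\[
\sum_{r=1}^m|\E_Ah_r|+2(m+1)(m/b)^{m/4}\,\E_Ae^{x^2/4}.
\]
\end{lemma}

\section{The Arbitrary Weights Case}\label{sec:arb}

Throughout this section $\cI=\cI(w)$. The following two propositions show that the
largest number of moments matched by a $w$-distribution is $\Theta(\cI)$.

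\begin{proposition}\label{prop:exist}
For every integer $1\le m\le10^{-5}\cI$, some $w$-distribution $A$ matches $m$ moments
and has $\E_Ae^{x^2/4}=O(1)$.
\end{proposition}

\begin{proposition}\label{prop:gap}
Every $w$-distribution $A$ has $|\E_Ah_r|\ge2^{-O(\cI)}$ for some $1\le r\le10^5\cI$.
\end{proposition}

Theorem~\ref{thm:lower} follows from Proposition~\ref{prop:exist} and
Lemma~\ref{lem:sq}; the calculation is in Appendix~\ref{app:arb}. We prove the two
propositions and then Theorem~\ref{thm:upper}.

\subsection{Proof of Proposition~\ref{prop:exist}}

We first place the atoms approximately, and then correct the moments.

\begin{lemma}\label{lem:place}
Some $w$-distribution $\nu$ satisfies $|F_\nu-\Phi|\le12\,\phi/\sqrt\cI$ almost everywhere.
\end{lemma}
\begin{proof}
Partition $\R$ into intervals whose Gaussian masses, from left to right, are
\[
\dots,\,w_5,\,w_3,\,w_1,\,w_2,\,w_4,\,w_6,\dots
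\]
Put the mass $w_j$ at the point closest to $0$ in the closure of its interval.

Let $x\ne0$ be interior to the $j$-th interval, and let $t=\bar\Phi(|x|)$. Then
$|F_\nu(x)-\Phi(x)|$ is the Gaussian mass of the part of this interval beyond $x$, as
seen from the origin. It is therefore at most $\min\{w_j,t\}$.

One side of the interval carries mass at least $w_{j+2}+w_{j+4}+\dots\ge T_j/2-w_j$.
The other carries at least $w_{j+1}+w_{j+3}+\cdots$, which is no smaller. Hence
$t\ge T_j/2-w_j$. There are two cases.
\begin{itemize}
\item If $t\ge T_j/4$, then \eqref{eq:index} gives
$w_j\le U(T_j)/\sqrt\cI\le4U(t)/\sqrt\cI$.
\item If $t<T_j/4$, then $w_j>T_j/4$. So $\cI\le16\ln(e/T_j)\le16\ln(e/t)$, which
means $t\le4U(t)/\sqrt\cI$.
\end{itemize}
In both cases $\min\{w_j,t\}\le4U(t)/\sqrt\cI$, and $U(t)\le3\phi(x)$ by
Lemma~\ref{lem:mills}.
\end{proof}

\begin{lemma}\label{lem:move}
Let $\nu$ put masses $w_j$ at points $y_j$. Suppose $|F_\nu-\Phi|\le\rho\,\phi$ almost
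everywhere, where $0<\rho\le1/(25\sqrt m)$. Then there is $\theta\in[-2\rho,2\rho]^k$ such
that the distribution with masses $w_j$ at $y_j+\theta_j$ matches $m$ moments.
\end{lemma}
\begin{proof}
Integration by parts gives, for locally Lipschitz $f$ with $\|f'\|_1<\infty$,
\begin{equation}\label{eq:ibp}
|\E_\nu f-\E_\gamma f|=\Big|\int f'\,(\Phi-F_\nu)\,dx\Big|\le\rho\|f'\|_1 .
\end{equation}
Taking $f=|q|$ and using Lemma~\ref{lem:markov}, we get
\begin{equation}\label{eq:mz}
0.8\,\|q\|_1\le\E_\nu|q|\le1.2\,\|q\|_1\qquad(q\in\cP_m).
\end{equation}
Give $\cP_m$ modulo constants the norm $\|p'\|_1$, and let $\|\cdot\|_*$ be the dual
norm. For $\theta$ in the cube $Q=[-2\rho,2\rho]^k$, define the functionals
\[
e(p)=\E_\gamma p-\E_\nu p,\qquad L_\theta(p)=\sum_jw_j\theta_j\,p'(y_j),\qquad
R_\theta(p)=\sum_{r\ge2}\frac1{r!}\sum_jw_j\theta_j^r\,p^{(r)}(y_j).
\]
By Taylor's formula, we need $\theta\in Q$ with $L_\theta=e-R_\theta$.

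By~\eqref{eq:ibp}, $\|e\|_*\le\rho$. By~\eqref{eq:mz}, Lemma~\ref{lem:markov} and
$2\rho\cdot5\sqrt m\le0.4$,
\[
\|R_\theta\|_*\le1.2\sum_{r\ge2}\frac{(2\rho)^r(5\sqrt m)^{r-1}}{r!}
\le2.4\rho\cdot\frac{e^{0.4}-1.4}{0.4}\le0.6\rho .
\]
So $\|e-R_\theta\|_*\le1.6\rho$. The set $\{L_\theta:\theta\in Q\}$ is compact and convex.
Its support function at $p$ is $2\rho\,\E_\nu|p'|\ge1.6\rho\|p'\|_1$, so it contains the
dual ball of radius $1.6\rho$.

It follows that $\theta\mapsto\{\theta'\in Q:L_{\theta'}=e-R_\theta\}$ has nonempty convex
values. Its graph is closed. Kakutani's theorem gives a fixed point, which is the
required $\theta$.
\end{proof}

Apply Lemma~\ref{lem:move} to the distribution of Lemma~\ref{lem:place}, with
$\rho=12/\sqrt\cI$. This is allowed because $m\le\cI/300^2$. No atom moves by more than
$1$. So $\E_Ae^{x^2/4}\le\E_\nu e^{(|x|+1)^2/4}$, which is $O(1)$ by~\eqref{eq:ibp}. This
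proves Proposition~\ref{prop:exist}. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}

Let $j$ attain the minimum in~\eqref{eq:index}. Then
\begin{equation}\label{eq:wj}
\ln(e/w_j)\le\ln(e/T_j)+T_j/w_j-1\le(T_j/w_j)\ln(e/T_j)\le\cI .
\end{equation}
Put $N=\lceil10^4\cI\rceil$ and $\beta=w_j/2$. Then $4N\le10^5\cI$ and
$\beta6^{-2N}=2^{-O(\cI)}$. Suppose for contradiction that $|\E_Ah_r|\le\beta6^{-2N}$ for
$1\le r\le4N$. By Lemma~\ref{lem:fix}, some $A'=(1-\beta)A+\beta E$ matches $4N$ moments.

Among the points carrying $w_1,\dots,w_j$, let $a$ have the largest absolute value.
Reflecting if necessary, assume $a\ge0$. Then
\[
A'(\{a\})\ge w_j/2,\qquad A'((a,\infty))\le T_j-w_j+\beta\le T_j .
\]
We first bound $a$. Let $l=\lceil\ln(2/w_j)\rceil$, so $l\le2\cI$ by~\eqref{eq:wj}. Since
$(w_j/2)a^{2l}\le\E_\gamma x^{2l}\le l^l$, we have $a^2\le el\le6\cI\le N$.
Lemmas~\ref{lem:chris}(a) and~\ref{lem:mills} now give
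\[
\lambda_{2N}(a)\le0.06\,\frac{\phi(a)}{\sqrt\cI},\qquad
\bar\Phi(a)\ge\frac{\phi(a)}{4\sqrt\cI}.
\]
By Fact~\ref{fact:cms}, $T_j\ge\bar\Phi(a)-\lambda_{2N}(a)\ge\bar\Phi(a)/2$. Hence
$U(T_j)\ge U(\bar\Phi(a))/2\ge\phi(a)/4$. Using Fact~\ref{fact:cms} again,
\[
w_j\le2\lambda_{2N}(a)\le0.12\,\frac{\phi(a)}{\sqrt\cI}
\le0.48\,\frac{U(T_j)}{\sqrt\cI}=0.48\,w_j ,
\]
a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

A light component far from the origin can make moments impossible to estimate. We
therefore turn the gap in moments into a gap in distribution functions.

\begin{lemma}\label{lem:kolm}
There is an absolute constant $C$ such that every $w$-distribution $A$ and every
$\delta\in(0,1)$ satisfy $\sup_x|F_{A_\delta}(x)-\Phi(x)|\ge(\delta/2)^{C\cI}$.
\end{lemma}
\begin{proof}
Let $\kappa$ be the supremum. It is positive by Proposition~\ref{prop:gap}
and~\eqref{eq:ou}. Put $R=\sqrt{2\ln(1/\kappa)}$. Then $A_\delta(\{|x|>R\})\le3\kappa$, so the
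components centered outside $[-R,R]$ have total weight at most $6\kappa$. Move their
centers to $0$. This gives a mixture $B$ with the same weights and
$|F_B-\Phi|\le7\kappa$.

For $|x|>2R$, Gaussian tail bounds give $|F_B(x)-\Phi(x)|\le e^{-x^2/8}$. Since
$\sqrt\kappa=e^{-(2R)^2/16}$, the two bounds together give
$|F_B(x)-\Phi(x)|\le7\sqrt\kappa\,e^{-x^2/16}$ for all $x$. By~\eqref{eq:cramer}, for $r\ge1$,
\[
|\E_Bh_r|=\Big|\int h_r'\,(\Phi-F_B)\,dx\Big|
\le7\sqrt{\kappa r}\int e^{\sqrt r|x|-x^2/16}dx\le2^{O(r)}\sqrt\kappa .
\]
By Proposition~\ref{prop:gap} and~\eqref{eq:ou}, the left side is at least
$(\delta/2)^{O(\cI)}$ for some $r=O(\cI)$.
\end{proof}

Set $\kappa=(\delta/2d)^{Cs}$, and let $e_1,\dots,e_d$ be the standard basis. The algorithm
is as follows.
\begin{enumerate}
\item From $O(\kappa^{-2}\log(2d))$ samples, form the empirical distribution function
$\hat F_l$ of each coordinate $l$.
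\item If $|\hat F_l(t)-\Phi(t)|\le\kappa/2$ for all $l$ and $t$, return ``null''. Otherwise
fix a pair $(l,t)$ that violates this.
\item Average $\xi(x)=f_t'(x_l)\,e_l-f_t(x_l)\,x$ over $O(d/(\kappa\eps)^2)$ fresh samples.
Return ``alternative'', and let $\hat v$ be the normalized average.
\end{enumerate}

\paragraph{Testing} By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability
$0.995$ every $\hat F_l$ is uniformly within $\kappa/4$ of the true distribution function.
So the answer is correct under the null. Under the alternative, some $l$ has
$v_l^2\ge1/d$. That coordinate has law $\sum_iw_i\cN(\mu_iv_l,1-\delta v_l^2)$. By
Lemma~\ref{lem:kolm}, its distribution function is at uniform distance at least
$\kappa$ from $\Phi$, and Step 2 detects this. For the SQ version, query
$\mathbf 1(x_l\le t)$ with accuracy $\kappa/8$, for all $l$ and for the quantiles $t$ of
$\gamma$ at spacing $\kappa/8$. By monotonicity, this grid loses at most $\kappa/8$ of the gap.

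\paragraph{Learning} Write $X=Yv+Z$ with $Z\sim\cN(0,I-vv^\top)$. For a unit vector
$u\perp v$, Gaussian integration by parts along $u$ gives $\E\langle u,\xi(X)\rangle=0$. So
$\E\xi$ is a multiple of $v$. By Fact~\ref{fact:stein}, its $l$-th coordinate is
$\Pr[X_l\le t]-\Phi(t)$, which has absolute value at least $\kappa/4$. Hence $v_l\ne0$ and
$\|\E\xi\|\ge\kappa/(4|v_l|)$.

We have $|Y|\le(|X_l|+\|Z\|)/|v_l|$, so $\|X\|\le(|X_l|+2\|Z\|)/|v_l|$.
Fact~\ref{fact:stein} then gives $\|\xi(X)\|\le(2+2\|Z\|)/|v_l|$, wherever the centers
lie. Thus
\[
\E\|\xi\|^2\le8d/v_l^2\le128\,d\,\kappa^{-2}\|\E\xi\|^2 .
\]
By Chebyshev's inequality, with probability $0.995$ the average in Step 3 is within
$(\eps/2)\|\E\xi\|$ of $\E\xi$. Then $\hat v$ is within $\eps$ of $v$ or $-v$. \qed

\section{The Mostly Equal Weights Case}

A \emph{$(k,k')$-distribution} has $k$ atoms, which may coincide, and $k-k'$ of them
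have equal masses. We call the other $k'$ atoms \emph{free}. Write $\ell=\ln k$ and
$M=M(k,k')$.

\begin{proposition}\label{prop:sharp}
Let $\eta\in(0,1)$, $k\ge k_0(\eta)$ and $0\le k'<k$.
\begin{itemize}
\item[(a)] Some $(k,k')$-distribution matches at least $(1-\eta)M-3$ moments.
\item[(b)] Every $(k,k')$-distribution $A$ has $|\E_Ah_r|\ge2^{-O(M)}$ for some
$1\le r\le(1+\eta)M+4$.
\end{itemize}
\end{proposition}

On $(0,1)$ we have $G'(y)=-\frac2\pi\sqrt{(1-y)/y}$. So $G$ is convex on $[0,\infty)$ and
strictly decreasing on $[0,1]$. In the proof, $o(\cdot)$ refers to $k\to\infty$ with
$\eta$ fixed. It is uniform in $k'$, because $M\ge\ell$.

\subsection{Proof of Proposition~\ref{prop:sharp}(a)}

Let $n=\lfloor(1-\eta)M/2\rfloor$. We match $2n-1$ moments. If $k'\ge n$, take the
$n$-point quadrature of $\gamma$ and split one atom into $k-k'$ small equal pieces and
$k'-n+1$ further pieces. So assume $k'<n$. Then \eqref{eq:M} gives $G(\ell/M)<1-\eta$,
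so $\ell/M$ is bounded below in terms of $\eta$. In particular $n=O_\eta(\ell)$ and
$K:=k-k'\ge k/2$.

\paragraph{Inner and outer nodes} Among $n$ ordered nodes, call the
$\lfloor k'/2\rfloor$ leftmost and the $\lceil k'/2\rceil$ rightmost \emph{outer}, and the
others \emph{inner}. Let $y=(1+\eta)\ell/M$. At most $k'$ zeros of $h_n$ have $z^2>4ny$.
Indeed, there are none if $y\ge1$. Otherwise Fact~\ref{fact:semi} bounds their number
by $nG(y)+o(n)\le nG(\ell/M)\le k'$. By symmetry all these zeros are outer. So every
inner zero has
\begin{equation}\label{eq:inner}
z^2/2\le2ny\le(1-\eta^2)\ell .
\end{equation}

\paragraph{Perturbed quadratures} Put $\beta=1/(8\sqrt n)$. Let $\mathcal C$ be the set of
linear functionals $\Lambda$ on $\cP_{2n-1}$ with $\Lambda(1)=1$ and
\[
|\Lambda(pq)-\E_\gamma[pq]|\le\beta\|p\|_2\|q\|_2\qquad(p\in\cP_n,\ q\in\cP_{n-1}).
\]
This set is compact and convex, and Fact~\ref{fact:gauss} applies to each of its
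elements. If $q\in\cP_{n-1}$ and $\|q\|_2=1$, then $\|xq\|_2\le2\sqrt n$
by~\eqref{eq:herm}. Therefore
\[
\Big|\frac{\Lambda(xq^2)}{\Lambda(q^2)}-\E_\gamma[xq^2]\Big|
\le\frac{4\sqrt n\,\beta}{1-\beta}\le1 .
\]
By the min--max principle, the $i$-th node of $\Lambda$ is within $1$ of $z_i$.
By~\eqref{eq:inner}, the inner nodes of $\Lambda$ lie in $[-X,X]$, where
$X=1+\sqrt{2(1-\eta^2)\ell}$.

\paragraph{Rounding} Let $W$ be the total mass of the inner nodes of $\Lambda$. Let
$Q:[0,W]\to[-X,X]$ be their quantile function, a step function with fewer than $n$
jumps. Cut $[0,W]$ into $K$ equal intervals. Replace the inner nodes by $K$ atoms of
mass $W/K$, placed at the averages of $Q$ over these intervals, and keep the outer
nodes. The result $A_\Lambda$ is a $(k,k')$-distribution, and the error functional
$\mathcal E_\Lambda=\E_{A_\Lambda}-\Lambda$ depends continuously on $\Lambda$.

Only the intervals that contain a jump contribute to $\mathcal E_\Lambda$. By
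Cauchy--Schwarz and~\eqref{eq:cramer}, $|p(x)|\le\sqrt{n+1}\,e^{x^2/4}\|p\|_2$ for
$p\in\cP_n$. So for $p\in\cP_n$ and $q\in\cP_{n-1}$ of norm $1$,
\[
|\mathcal E_\Lambda(pq)|\le\frac{2n}{K}(n+1)e^{X^2/2}\le k^{-\eta^2+o(1)}\le\beta .
\]
Also $\mathcal E_\Lambda(1)=0$. Thus $\Lambda\mapsto\E_\gamma-\mathcal E_\Lambda$ maps
$\mathcal C$ continuously into itself. By Brouwer's theorem it has a fixed point, and
there $\E_{A_\Lambda}=\E_\gamma$ on $\cP_{2n-1}$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}(b)}

The main step determines the mass in each gap between consecutive zeros of $h_n$.

\begin{lemma}\label{lem:gaps}
If $A'$ matches $2n+2$ moments, then each open interval $J_i=(z_i,z_{i+1})$ has
$A'(J_i)=e^{-z_i^2/2+o(n)}$, uniformly in $i$ and $A'$.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:semi}, each $J_i$ has length $o(\sqrt n)$, so $x^2$ varies by $o(n)$ on it.

For the upper bound, suppose $z_i\ge0$. Then
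$A'(J_i)\le\bar\Phi(z_i)+\lambda_n(z_i)=O(n^{3/2})e^{-z_i^2/2}$, by Fact~\ref{fact:cms} and
Lemma~\ref{lem:chris}(b). The case $z_{i+1}\le0$ follows by reflection, and the case
$0\in J_i$ is trivial.

For the lower bound, let $g(x)=(x-z_i)(x-z_{i+1})$ and let $f$ be the polynomial
$h_n^2/g$. Since $h_n/g$ has degree below $n$, we have $\E_{A'}f=0$. As $f$ is negative
exactly on $J_i$, this gives $\E_{A'}|f|=2\,\E_{A'}[|f|\mathbf 1_{J_i}]$. Next,
$|g|\le2x^2+8n$ and $\E_\gamma[x^2h_n^2]=2n+1$. So by Cauchy--Schwarz,
\[
1=(\E_{A'}h_n^2)^2\le\E_{A'}|f|\cdot\E_{A'}[h_n^2|g|]\le14n\,\E_{A'}|f| .
\]
On $J_i$, the mean value theorem and~\eqref{eq:cramer} give
$|f|\le\sup_{J_i}(h_n')^2\le n\sup_{J_i}e^{x^2/2}$. Hence
$A'(J_i)\ge(28n^2)^{-1}\inf_{J_i}e^{-x^2/2}$.
\end{proof}

Let $n=\lceil(1+\eta)M/2\rceil$. Suppose that $|\E_Ah_r|\le e^{-3n}6^{-n-1}$ for
$1\le r\le2n+2$. By Lemma~\ref{lem:fix}, some $A'$ within total variation distance
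$e^{-3n}$ of $A$ matches $2n+2$ moments. Since $z_i^2/2\le2n$, Lemma~\ref{lem:gaps} shows
that $A(J_i)=e^{-z_i^2/2+o(n)}$ as well.

At least $n-1-k'$ of the gaps contain no free atom. Each has positive mass made of
equal atoms, so their masses are within a factor $k$ of each other. The
corresponding values $z_i^2/(4n)$ therefore lie in an interval of length
$\ell/(2n)+o(1)$. By convexity, $G(y_0)-G(y_0+y)\le1-G(y)$ for all $y_0,y\ge0$. So
Fact~\ref{fact:semi} gives $n-1-k'\le n-nG(\ell/2n)+o(n)$, that is,
$nG(\ell/2n)\le k'+o(n)$. But $2n\ge(1+\eta)M$ and $\ell\le M$, so
\[
nG\Big(\frac\ell{2n}\Big)\ge\frac M2G\Big(\frac\ell M\Big)
+\frac{\eta M}2G\Big(\frac1{1+\eta}\Big)=k'+\Omega_\eta(n).
\]
This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Apply Proposition~\ref{prop:sharp} with $\eta/3$ in place of $\eta$. From now on $k$ and
$\delta$ are fixed and $d\to\infty$.

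For (i), use Lemma~\ref{lem:sq} with the distribution from part (a) and
$t=\lfloor d^{\eta/3}\rfloor$. The accuracy bound is $O_k(d^{-(1-\eta/3)m/4})$, where
$m\ge(1-\eta/3)M-3$. This is at most $d^{-(1-\eta)M/4}$ for large $k$ and $d$.

For (ii), we test through the norm, an idea used for non-Gaussian component analysis
in~\cite{TV18}. Let $m=\lfloor(1+\eta/3)M+4\rfloor$, $\tau=d^{-m/4-2}$, $R=\sqrt d\ln^2d$ and
$S(x)=\|x\|^2-(d-1)$. Query the functions
\[
\mathbf 1(S>R/2),\qquad\Big(\frac S{2R}\Big)^r,\qquad\frac{x_l}{2R}\Big(\frac S{2R}\Big)^r
\qquad(0\le r\le m/2,\ 1\le l\le d),
\]
each clipped to $[-1,1]$, with accuracy $d^{-(1+\eta)M/4}\le\tau/2$. Answer ``null'' if and
only if every reply is within $\tau/2$ of its expectation under $\cN(0,I)$. This is
correct under the null. Suppose it fails on an alternative. Then every query has
expectation within $\tau$ of its null value.

Write $X=Yv+Z$ as before. Then $S=Y^2+\chi$, where $\chi=\|Z\|^2-(d-1)$ is independent of
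$Y$ and $\Pr[|\chi|>0.4R]=d^{-\omega(1)}$. The event $S>R/2$ has probability
$d^{-\omega(1)}$ under the null, and at least $1/2$ under any component with $\mu_i^2>R$.
So such components have total weight at most $3\tau$. Move their centers to $0$, and
let $B$ be the new law of $Y$. This changes each expectation by at most $6\tau$.

Under both $P_{B,v}$ and $\cN(0,I)$, clipping occurs with probability $d^{-\omega(1)}$. By
Cauchy--Schwarz it changes the expectations by $d^{-\omega(1)}$. Hence the expectations
of the unclipped polynomials under these two laws differ by at most $8\tau$.

The symmetry $Z\mapsto-Z$ gives $\E[X_lS^r]=v_l\,\E[YS^r]$, and some $l$ has
$|v_l|\ge d^{-1/2}$. Put $g_i=\E_Bx^i-\E_\gamma x^i$. Expanding $S^r=(Y^2+\chi)^r$, we get
\[
\Big|\sum_{i=0}^r\binom ri g_{2i+c}\,\E\chi^{r-i}\Big|\le8\tau\sqrt d\,(2R)^{r+1}
\qquad(c\in\{0,1\},\ r\le m/2).
\]
Since $|\E\chi^i|\le R^i$ for $i\le m$ and large $d$, induction on $r$ gives
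$|g_{2r+c}|=O_m(\tau\sqrt d\,R^{r+1})\le d^{-1+o(1)}$. But part (b) and~\eqref{eq:ou} give
$|\E_Bh_r|\ge\delta^{m/2}2^{-O(M)}$ for some $1\le r\le m$. For large $d$ this is a
contradiction. \qed

\section{The Non-Collinear Means Case}

This section proves Theorem~\ref{thm:learn}. Note that $k\le1/w_0$, and that we may
assume $s\le\ln(e/w_0)\le1/w_0$. The main step is a dimension reduction.

\begin{proposition}\label{prop:reduce}
Let $D$ be as in Theorem~\ref{thm:learn}, and let $\zeta\in(0,1/2)$. With
$(d/(\zeta w_0))^{O(s)}$ samples and operations, and with probability $1-\zeta$, one can
find an invertible affine change of coordinates and an orthogonal projection $P$ of
rank at most $k$ with the following property. In the new coordinates,
$\|\mu_i\|\le2/\sqrt{w_0}$ for all $i$, $\|\mathrm{Cov}(D)-I\|_F\le\zeta$, and
$\|(\Sigma-I)(I-P)\|_F\le\zeta$.
\end{proposition}
\begin{proof}
Let $m=\lfloor10^5s\rfloor$ and $\xi=(\zeta w_0/d)^{Cs}$ for a large constant $C$. Write
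$\bar\mu$ for the mean of $D$ and $\Delta=\sum_iw_i(\mu_i-\bar\mu)(\mu_i-\bar\mu)^\top$, so that
$\mathrm{Cov}(D)=\Sigma+\Delta$. In isotropic position, $\Sigma\preceq I$ and
$\|\mu_i\|^2\le1/w_0$. So, by Chebyshev's inequality, whitening with the empirical mean
and covariance of $\poly(1/\xi)$ samples gives $\|\bar\mu\|\le\xi$ and
$\|\mathrm{Cov}(D)-I\|_F\le\xi$. Then $\|\mu_i\|\le2/\sqrt{w_0}$ and $\Sigma,\Delta\preceq2I$.

Let $\Gamma=(2d/w_0)^{C's}$, for a large constant $C'$ that does not depend on $C$. For a
polynomial $f$, define $\beta(f)=\E_D[Xf(X)-\nabla f(X)]$. Let $\E_i$ be the expectation
under the $i$-th component. Gaussian integration by parts in each component gives
\[
\beta(f)=\Big(\sum_iw_i(\mu_i-\bar\mu)\,\E_if-\Delta\,\E_D\nabla f\Big)
+\bar\mu\,\E_Df+(\mathrm{Cov}(D)-I)\,\E_D\nabla f .
\]
The first term lies in the span of the vectors $\mu_i-\bar\mu$. Let $H$ be the matrix
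with columns $\beta(f)$, for the monomials $f$ of degree below $m$. There are at most
$(d+1)^m$ columns, and all moments of $D$ of degree at most $2m$ are bounded by
$(2/w_0)^{O(s)}$. So $H$ is within $\xi\Gamma$ of a matrix of rank at most $k$, and
$\poly(\Gamma/\xi)$ fresh samples give an estimate with $\|\hat H-H\|\le\xi$. Let $P$
project onto the top $\min\{k,d\}$ left singular vectors of $\hat H$.

Take a unit vector $u$ with $Pu=0$. Then $\|u^\top H\|\le3\xi\Gamma$. For $1\le r\le m$, the
polynomial $f(x)=h_{r-1}(\langle u,x\rangle)$ has a coefficient vector of norm at most
$\Gamma$. By~\eqref{eq:herm}, $\langle u,\beta(f)\rangle=\sqrt r\,\E_Dh_r(\langle u,X\rangle)$. Hence
\[
|\E_Dh_r(\langle u,X\rangle)|\le3\xi\Gamma^2\qquad(1\le r\le m).
\]
Put $\delta_u=1-u^\top\Sigma u$. If $\delta_u>0$, then $\langle u,X\rangle$ has law $A_{\delta_u}$ for a
$w$-distribution $A$. So Proposition~\ref{prop:gap} gives
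$\delta_u^{m/2}2^{-O(s)}\le3\xi\Gamma^2$. For large $C$, this forces $\delta_u\le\zeta^2/(16d)$.
Therefore $\|\Delta u\|^2\le2u^\top\Delta u\le2(\delta_u+\xi)\le\zeta^2/(4d)$. Summing over an
orthonormal basis of $\ker P$ gives $\|\Delta(I-P)\|_F\le\zeta/2$. Since
$\Sigma-I=(\mathrm{Cov}(D)-I)-\Delta$, the claim follows.
\end{proof}

When $\Sigma$ is badly conditioned, we split the mixture and recurse, as
in~\cite{MV10,ABBKS24}. An arbitrary sub-mixture can have a larger index. One that
keeps the heaviest component cannot.

\begin{lemma}\label{lem:sub}
If $1\in J\subseteq\{1,\dots,k\}$ and $w'$ is the normalization of $(w_i)_{i\in J}$, then
$\cI(w')\le\cI(w)$.
\end{lemma}
\begin{proof}
Let $j$ attain the minimum in~\eqref{eq:index}, and let $i$ be the largest element of
$J$ with $i\le j$. Its weight in $w'$ is some $a\ge w_j$. Its tail sum in $w'$ is $\rho a$,
where $\rho\le1+(T_j-w_j)/w_i\le T_j/w_j$. Hence
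$\sqrt{\cI(w')}\le\rho\sqrt{\ln(e/(\rho a))}\le U(\rho w_j)/w_j\le U(T_j)/w_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $\zeta=(\eps w_0/\ln(3d))^C$ for a large constant $C$. A \emph{batch} is a fresh sample
of size $n_0=(d/(\zeta w_0))^{O(s)}$. We build a list of mixtures, one of which is close
to $D$.

\paragraph{Candidates for the covariance} We grow a tree of depth $k$, using one batch
per level. A node is an intersection of halfspaces, and the root is $\R^d$. At each
node, run Proposition~\ref{prop:reduce} on the batch points inside the node, dropping
the node if the run is undefined. In the resulting coordinates, do two things.
\begin{itemize}
\item List the positive definite matrices $V+(I-P)$, where $V$ ranges over a $\zeta$-net,
in Frobenius norm, of $\{V:0\preceq V\preceq2P\}$.
\item Create a child for each halfspace $\{\pm(\langle u,x\rangle-t)>0\}$. Here $u$ ranges over
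a $\zeta$-net of unit vectors in the range of $P$, and $t$ over the multiples of $1/(3k)$
with $|t|\le2/\sqrt{w_0}$.
\end{itemize}
In total we list $\zeta^{-O(k^2)}$ matrices.

Call a node \emph{good} for a set $J\ni1$ if the following holds for a fresh sample,
except with probability $k\exp(-1/(36k^2\sqrt\zeta))$: the sample lies in the node exactly
when its component is in $J$. For large $C$ this probability is below $\zeta/n_0$. The
root is good. At a good node, except with probability $O(\zeta)$, the input is an
i.i.d.\ sample of size at least $w_0n_0/2$ from the sub-mixture $J$. By
Lemma~\ref{lem:sub}, Proposition~\ref{prop:reduce} applies to it, and gives
\[
\|\Sigma-P\Sigma P-(I-P)\|_F\le2\zeta .
\]
If $\Sigma\succeq\sqrt\zeta\,I$, then some listed $\hat\Sigma$ has $\|\hat\Sigma-\Sigma\|_F\le3\zeta$, and so
\begin{equation}\label{eq:cov}
\|\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}-I\|_F=O(\sqrt\zeta).
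\end{equation}
This bound does not depend on the coordinates.

Otherwise, some $u$ in the net has $u^\top\Sigma u\le2\sqrt\zeta$. The sub-mixture has variance
at least $1-\zeta$ along $u$. So the numbers $\langle u,\mu_i\rangle$, $i\in J$, span an interval of
length at least $1$, and two consecutive ones differ by at least $1/k$. Some
threshold $t$ lies between these two, at distance at least $1/(3k)$ from both. A sample
from a component in $J$ falls on the opposite side of $t$ from its mean with
probability at most $\exp(-1/(36k^2\sqrt\zeta))$. The side containing $\mu_1$ thus selects
a proper subset of $J$. These error probabilities add along the path, which has fewer
than $k$ steps, so the child is good. We conclude that, except with probability
$O(k\zeta)$, some listed matrix satisfies~\eqref{eq:cov}.

\paragraph{Candidates for the means} We use the spectral projection of~\cite{VW04}.
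Draw one more batch, and two sets of $O(w_0^{-1}\log(2k))$ \emph{anchor} points. For each
listed $\hat\Sigma$, change coordinates so that $\hat\Sigma=I$, and put $R=C\sqrt{d+\ln n_0}$.
For each anchor $y$ of the first set and each $t\in\{1,\dots,k\}$, select the batch
points within distance $3tR$ of $y$. Let $\hat\mu$ be their mean, and let $P$ project onto
the top $\min\{k,d\}$ eigenvectors of their covariance. For each anchor $y'$ of the
second set, list the points $(I-P)\hat\mu+Py'+g$, where $g$ ranges over a $\zeta$-net of the
ball of radius $100k$ in the range of $P$. This gives $\zeta^{-O(k)}$ points for each
$\hat\Sigma$.

Fix a matrix $\hat\Sigma$ satisfying~\eqref{eq:cov}. With probability $0.99$, both anchor
sets contain a point from every component, and every anchor and batch point is
within $R$ of its own mean. Fix $i$, and let $y,y'$ be the first anchors from component
$i$ in the two sets. The condition $|\,\|\mu_l-y\|-3tR\,|\le R$ holds for at most one $t$ if
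$l\ne i$, and for none if $l=i$. So for some $t$ it holds for no $l$. For this $t$, the
selected points are exactly the batch points from a set $J\ni i$ of components. This
set is determined by $y$, and its means are within $3kR$ of $y$.

Let $\bar\mu$ and $\Sigma+\Delta$ be the mean and covariance of the sub-mixture $J$. By
Chebyshev's inequality, both are estimated within $\zeta$, except with probability
$\zeta$. The matrix $\Delta$ has rank below $k$, and $\|\Sigma-I\|=O(\sqrt\zeta)$. So
$\|(I-P)\Delta(I-P)\|=O(\sqrt\zeta)$. Since $\Delta\succeq w_0(\mu_i-\bar\mu)(\mu_i-\bar\mu)^\top$, we get
$\|(I-P)(\mu_i-\hat\mu)\|=O(\zeta^{1/4}/\sqrt{w_0})$. Also, $y'$ is independent of $P$, so
$\|P(y'-\mu_i)\|\le100k$ except with probability $1/(1000k)$. Hence every $\mu_i$ is within
$O(\zeta^{1/4}/\sqrt{w_0})$ of a listed point.

\paragraph{Selection} Combine each listed matrix with all $k$-tuples of its listed
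points and all weight vectors on a grid of spacing $1/\lceil1/\zeta\rceil$. This gives
$L=\zeta^{-O(k^2)}$ mixtures. The distance between $\cN(\mu,\Sigma)$ and $\cN(\mu',I)$ in total
variation is $O(\|\mu-\mu'\|+\|\Sigma-I\|_F)$. So one of the mixtures is within
$O(\zeta^{1/4}/\sqrt{w_0}+k\zeta)$ of $D$, and Fact~\ref{fact:select} finds one within $\eps$.
The failure probabilities sum to less than $0.1$. Finally, $(\ln3d)^a\le3d\cdot a!$ for
every integer $a\ge0$, so $L\le3d\,(\eps w_0)^{-O(k^2)}$. This gives the stated costs.
\end{proof}

\section{Conclusions and Future Work}

One explicit function of the weights determines, up to constants, the SQ exponent for
parallel pancakes, and the same exponent suffices for learning all common-covariance
mixtures. The following questions are not settled here.
\begin{itemize}
\item For a general weight vector, what is the number of matchable moments up to a
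factor $1+o(1)$? We did not optimize the constants in Section~\ref{sec:arb}.
\item Can the time in Theorem~\ref{thm:learn} be reduced to $(dk/\eps)^{O(\cI(w))}$? Our
bound is exponential in $k^2$.
\item Does hardness with exponent $\Omega(\cI(w))$ hold beyond the SQ model, under a
standard assumption?
\end{itemize}

\appendix
\section*{Appendix}
\paragraph{Organization} Appendix~\ref{app:related} covers further literature.
Appendix~\ref{app:prelim} proves the lemmas of Section~\ref{sec:prelim}.
Appendix~\ref{app:arb} proves Theorem~\ref{thm:lower} and bounds the index of mostly
equal weights.

\section{Additional Related Work}\label{app:related}

Provable algorithms for Gaussian mixtures began with separated spherical
components~\cite{Das99,VW04}. Arbitrary mixtures are learnable in polynomial time for
each fixed $k$~\cite{MV10}, even with outliers~\cite{BDJKKV22}. For an unknown common
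covariance and fixed $k$, Bui~\cite{Bui26} recently found the minimax rates of
parameter estimation, with no restriction on computation. Pancakes with discrete
Gaussian weights are hard under lattice assumptions~\cite{BRST21,GVV22}. Lattice basis
reduction, which the SQ model does not capture, solves some instances of zero
thickness~\cite{ZSWB22}.

Matching moments with equal weights is the classical problem of Chebyshev-type
quadrature. Gautschi~\cite{Gau75} proved impossibility results for the Gaussian
weight. Kane~\cite{Kan15} proved a general existence theorem by a fixed point
argument, and the lower bound of~\cite{DKKLP25} rests on it. Our rounding in
Proposition~\ref{prop:sharp}(a) borrows its idea of letting a few atoms slide between
nodes so that the construction is continuous. Gilboa and Peled~\cite{GP17} found the
right order of the number of nodes for doubling weights on an interval.

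\section{Omitted Details from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
We use rotations of the plane, as in~\cite{EI20}. On each circle around the origin,
$q(x)y^m$ is a trigonometric polynomial $T$ of degree at most $2m$. So
$\int|T'|\le2m\int|T|$, by the Bernstein--Zygmund inequality. Averaging over circles
gives, for independent $x,y\sim\gamma$,
\[
\E\,\big|\,m\,xq(x)|y|^{m-1}-q'(x)|y|^{m+1}\big|\le2m\,\|q\|_1\,\E|y|^m .
\]
We have $\E|y|^{m+1}=m\,\E|y|^{m-1}$, so Cauchy--Schwarz gives
$\E|y|^m\le\E|y|^{m+1}/\sqrt m$. Moving the expectation over $y$ inside the absolute value
now yields $\|xq-q'\|_1\le2\sqrt m\|q\|_1$. Finally, H\"older's inequality and
hypercontractivity give
$\|xq\|_1\le\|x\|_{2m}\|q\|_2^{1/m}\|q\|_1^{1-1/m}\le3\sqrt m\,\|q\|_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mills}]
The standard Mills ratio bounds give $\phi(x)/(1+x)\le\bar\Phi(x)\le2\phi(x)/(1+x)$, and also
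$\bar\Phi(x)\le e^{-x^2/2}$. Hence
\[
\tfrac13(1+x)^2\le1+\tfrac{x^2}2\le\ln\frac e{\bar\Phi(x)}
\le1+\ln\sqrt{2\pi}+x+\tfrac{x^2}2\le2(1+x)^2 .
\]
So $U(\bar\Phi(x))/\phi(x)$ lies in $[1/\sqrt3,\,2\sqrt2]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chris}]
(a) By~\eqref{eq:herm}, $\lambda_N(0)\le\sqrt{2/N}$. Let $p\in\cP_N$ attain $\lambda_N(0)$, and
define $q\in\cP_{2N}$ by $q(a+y)=(1+\frac{ay}{2N})^Np(y/\sqrt2)$. Then $q(a)=1$. Since
$(1+u)^2\le e^{2u+u^2}$ for all real $u$, and $a^2\le N$, we have
$(1+\frac{ay}{2N})^{2N}\le e^{ay+y^2/4}$. Also $\phi(a+y)=\phi(a)e^{-ay-y^2/2}$. Therefore
\[
\|q\|_2^2\le\phi(a)\int e^{-y^2/4}p(y/\sqrt2)^2\,dy
=2\sqrt\pi\,\phi(a)\lambda_N(0)\le6\phi(a)/\sqrt N .
\]
(b) We use Sonin's method~\cite{Sze75}. By symmetry, assume $z\ge0$. The function
$u=h_ne^{-x^2/4}$ satisfies $u''+Qu=0$, where $Q=n+\frac12-\frac{x^2}4\ge\frac12$ on
$[0,2\sqrt n]$. On that interval, $V=u^2+(u')^2/Q$ has derivative $-(u')^2Q'/Q^2\ge0$.
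By~\eqref{eq:herm}, $V(0)=\Omega(n^{-1/2})$. So
$2h_n'(z)^2e^{-z^2/2}\ge V(z)=\Omega(n^{-1/2})$. It remains to note that
$\lambda_n(z)\le h_{n-1}(z)^{-2}=n/h_n'(z)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fix}]
Let $q\in\cP_n$ be nonzero, and expand $q^2$ in the Hermite basis. Cauchy--Schwarz and
hypercontractivity give
$|\E_Aq^2-\|q\|_2^2|\le\beta6^{-n}\sqrt{2n}\,\|q\|_4^2\le\beta\|q\|_2^2$. So the functional
$\Lambda=(\E_\gamma-(1-\beta)\E_A)/\beta$ on $\cP_{2n}$ has $\Lambda(1)=1$ and
$\Lambda(q^2)\ge\beta\|q\|_2^2>0$. Extend it linearly to $\cP_{2n+1}$, and let $E$ be its
quadrature from Fact~\ref{fact:gauss}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sq}]
We follow the method of~\cite{DKRS23}. Fix a query $f$, and let $v$ be uniform on the
sphere. The Hermite expansion of $f$ provides tensors $F_r$ with $\|F_r\|_F\le1$ and
$\E_{\cN(0,I)}[f(x)h_r(\langle v,x\rangle)]=\langle F_r,v^{\otimes r}\rangle$. The density of $A_\delta$
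relative to $\gamma$ is bounded, so
\[
\E_{P_{A_\delta,v}}f-\E_{\cN(0,I)}f=\sum_{r\ge1}\delta^{r/2}\,(\E_Ah_r)\,\langle F_r,v^{\otimes r}\rangle .
\]
The terms with $r\le m$ contribute at most $\sum_{r=1}^m|\E_Ah_r|$. For the others we use
$|\E_Ah_r|\le\E_Ae^{x^2/4}$ and a moment bound. We have
$\E\langle F_r,v^{\otimes r}\rangle^{2t}\le\|\E v^{\otimes2tr}\|_F=(\E v_1^{2tr})^{1/2}$, and
\[
\E v_1^{2tr}=\prod_{i=1}^{tr}\frac{2i-1}{2i+d-2}\le\prod_{i=1}^{tr}\frac i{i+tb}
=\binom{tr+tb}{tr}^{-1}\le\binom{r+b}r^{-t}.
\]
So the $L^{2t}$ norm of $\langle F_r,v^{\otimes r}\rangle$ is at most $c_r=\binom{r+b}r^{-1/4}$. As
$b\ge80$, we have $c_r/c_{r-1}=(1+b/r)^{-1/4}\le r/(r+2)$. Hence
\[
\sum_{r>m}c_r\le c_m\sum_{r>m}\frac{(m+1)(m+2)}{(r+1)(r+2)}=(m+1)c_m\le(m+1)(m/b)^{m/4}.
\]
By the inequalities of Minkowski and Markov, the two expectations of $f$ differ by
more than the stated accuracy with probability at most $4^{-t}$.

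Let the oracle give the null expectation whenever that is a valid reply. Suppose the
algorithm makes fewer than $4^t/3$ queries, none finer than the stated accuracy. Then
its runs under the two hypotheses coincide with probability above $2/3$. So it cannot
be correct with probability $2/3$ under both.
\end{proof}

\section{Omitted Details from Section~\ref{sec:arb}}\label{app:arb}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m$ be the largest even integer with $m\le10^{-5}\cI(w)$, and take $A$ from
Proposition~\ref{prop:exist}.

Suppose first that $\delta\ge1/d$. Apply Lemma~\ref{lem:sq} with $t=\lfloor d^{1/4}\rfloor$. Then
$b\ge d^{3/4}/4$ and $m\le10^{-5}\sqrt d$. So the accuracy bound is
\[
O(m)\,(4\cdot10^{-5})^{m/4}\,d^{-m/16}\le d^{-m/16}\le(\delta/d)^{m/32}.
\]

Suppose now that $\delta<1/d$, and put $\sigma^2=\delta/(1-\delta)\le2\delta$. After rescaling,
$A_\delta$ and $\gamma$ have densities $y\mapsto\E\,\phi(y-\sigma X)$, with $X\sim A$ and $X\sim\gamma$
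respectively. Their Taylor expansions in $\sigma$ agree up to order $m-1$. Each remainder
has $L^1(dy)$ norm at most $\sigma^m\,\E X^m\int|\phi^{(m)}|\,dy/m!$. This is at most $\sigma^m$,
because $\E X^m$ and $\int|\phi^{(m)}|\,dy$ are both at most $\sqrt{m!}$. So the expectations
of any query under the two hypotheses differ by at most
$2(2\delta)^{m/2}\le\delta^{m/4}\le(\delta/d)^{m/8}$. No number of coarser queries suffices.
\end{proof}

The hard instances can be taken to be well separated. A small perturbation makes the
points of $A$ distinct, and changes the bound of Lemma~\ref{lem:sq} by an arbitrarily
small amount, uniformly in $\delta$. One can then take $\delta$ close to $1$.

\begin{lemma}\label{lem:compare}
If all but $k'<k$ of the weights are equal, then $\cI(w)\le4(1+k'+\ln k)$.
\end{lemma}
\begin{proof}
Suppose not. By~\eqref{eq:index}, $w_j\le T_j/2$ whenever $T_j\ge2^{-k'}/k$. Follow $T_j$
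from $T_1=1$ to $T_k$. The $k-k'$ equal weights form a block of consecutive indices
$j_1,\dots,j_2$. Across this block, $T_{j_2}\ge w_{j_1}\ge T_{j_1}/k$. There are $k'$ other
steps $j\to j+1$, and by induction each loses a factor of at most $2$. So
$T_k\ge2^{-k'}/k$, and hence $w_k\le T_k/2$. This contradicts $w_k=T_k$.
\end{proof}

\end{document}
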